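\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\B}{\mathbb B}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\nullv}{\mathbf 0}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\subreg}{subreg}
\DeclareMathOperator{\clm}{clm}

\begin{document}

\title{A short proof of the isolated calmness theorem\\
for generalized equations with a nonsmooth base}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Uderzo derives the isolated calmness of the solution mapping to a
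parameterized generalized equation from the strong metric subregularity of a
set-valued approximation. In this note the theorem is proved, with its original
hypotheses and modulus estimate, by one chain of three inequalities that uses
only the definitions. Known results on the perturbation stability of strong
metric subregularity and on prederivatives follow as special cases. The
estimate is shown to be exact.
\end{abstract}

\noindent\textbf{Keywords} Strong metric subregularity $\cdot$ Isolated
calmness $\cdot$ Outer prederivative $\cdot$ Generalized equation

\section{Introduction}\label{sec:1}

Since the work of Robinson \cite{Robi80}, much of the sensitivity analysis of
optimality conditions and variational inequalities has followed a common
pattern. The problem is written as a generalized equation, its single-valued
part is replaced by an approximation, and a regularity property of the
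approximate problem is converted into a stability property of the original one.
When the regularity property is strong metric subregularity, the outcome is
isolated calmness: nearby solutions, if there are any, move at most
proportionally to the parameter. The perturbation stability of this behaviour
was first proved by Dontchev \cite{Dont95}. Its theory is presented in
\cite{CiDoKr18,DonRoc04,DonRoc09}, and recent developments can be found in
\cite{GfrOut23,NghPha26,Roub25}.

An implicit mapping theorem of this kind, with single-valued approximations, is
\cite[Theorem 3I.12]{DonRoc09}. The study of strong metric subregularity by
Uderzo \cite{Uder16} culminates in a version where the approximation is
set-valued, namely a variant of Ioffe's outer prederivative \cite{Ioff81}. That
result, \cite[Theorem 8]{Uder16} in the numbering of the arXiv version, is the
subject of the present note. Related theorems, with approximations generated by
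linear operators, were later given by Cibulka, Dontchev and Kruger
\cite[Section 3]{CiDoKr18}. To the best of my knowledge, the original proof has
remained the only one in full generality.

That proof estimates the residual of the generalized equation at all points
near the reference one, by means of distances from sums of sets enlarged by
balls, and passes to solutions only at the end. The proof below starts from a
solution. There one element of the set-valued term is known explicitly, so that
term can be eliminated at once, and what is left is bounded directly by the
hypotheses. Testing a subregularity inequality at a point of the graph and
absorbing a small term are classical devices (see \cite[Section 3I]{DonRoc09}
and the proof of \cite[Theorem 2.1]{CiDoKr18}), and no novelty is claimed for
single-valued approximations. The observation made here is that a single
inclusion, (\ref{in:key}) below, settles the set-valued case without any
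intermediate error bound.

The note is arranged as follows. Section \ref{sec:2} fixes the terminology.
Section \ref{sec:3} contains the theorem and its proof. In Section \ref{sec:4}
some known results are recovered from it and the exactness of its estimate is
examined. A few comments close the paper.

\section{Strong metric subregularity and isolated calmness}\label{sec:2}

In this section $P$, $X$ and $Y$ are metric spaces. All metrics are denoted by
$d$, and $\dist(x,C)=\inf_{z\in C}d(x,z)$, which is $+\infty$ if $C$ is empty.
A statement holds \emph{near} a point if it holds in some neighbourhood of it.

\begin{definition}\label{def:basic}
(i) A mapping $F:X\rightrightarrows Y$ is \emph{strongly metrically subregular}
at $(\bar x,\bar y)\in\gr F$ if, for some $c>0$,
\begin{equation}\label{in:sms}
 d(x,\bar x)\le c\,\dist(\bar y,F(x))\quad\text{for all $x$ near $\bar x$.}
\end{equation}

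(ii) A mapping $S:P\rightrightarrows X$ has the \emph{isolated calmness
property} at $(\bar p,\bar x)\in\gr S$ if, for some $c>0$,
\begin{equation}\label{in:ic}
 d(x,\bar x)\le c\,d(p,\bar p)\quad
 \text{for all $(p,x)\in\gr S$ near $(\bar p,\bar x)$.}
\end{equation}

(iii) A single-valued mapping $g:P\to Y$ is \emph{calm} at $\bar p$ if, for
some $c>0$, one has $d(g(p),g(\bar p))\le c\,d(p,\bar p)$ for all $p$ near
$\bar p$.

The infima of the admissible constants $c$ are the respective \emph{moduli},
written $\subreg F(\bar x,\bar y)$, $\clm S(\bar p,\bar x)$ and
$\clm g(\bar p)$.
\end{definition}

\begin{remark}
In \cite{Uder16} the first two moduli are defined with
$\dist(x,F^{-1}(\bar y))$ and $\dist(x,S(\bar p))$ in place of $d(x,\bar x)$,
and $\bar x$ is required to be isolated in the corresponding set. The notions
and the moduli are the same. Indeed, (\ref{in:sms}) and (\ref{in:ic}) force
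$\bar x$ to be isolated, and if $\bar x$ is an isolated point of $C$, then
$\dist(x,C)=d(x,\bar x)$ near $\bar x$.
\end{remark}

The analysis in \cite{Uder16} is organized around the \emph{steepest
displacement rate}
\[
 |F|^\downarrow(\bar x,\bar y)=\liminf_{x\to\bar x,\ x\ne\bar x}
 \frac{\dist(\bar y,F(x))}{d(x,\bar x)}.
\]
The next proposition gathers two known reformulations (see
\cite[Section 3I]{DonRoc09} and \cite[Proposition 1]{Uder16}). It plays no role
in the proof of the main theorem and is needed only in Section \ref{sec:4}.

\begin{proposition}\label{pro:equiv}
For $(\bar x,\bar y)\in\gr F$, the following are equivalent: $F$ is strongly
metrically subregular at $(\bar x,\bar y)$; $F^{-1}$ has the isolated calmness
property at $(\bar y,\bar x)$; $|F|^\downarrow(\bar x,\bar y)>0$. In that case,
with $1/{+\infty}=0$,
\[
 \subreg F(\bar x,\bar y)=\clm F^{-1}(\bar y,\bar x)
 =1/|F|^\downarrow(\bar x,\bar y).
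\]
\end{proposition}

\begin{proof}
Fix $c>0$. Clearly (\ref{in:sms}) implies (\ref{in:ic}) for $S=F^{-1}$ and
$\bar p=\bar y$. If (\ref{in:sms}) fails, there are $x_n\to\bar x$ and
$y_n\in F(x_n)$ with $c\,d(y_n,\bar y)<d(x_n,\bar x)$. Then $y_n\to\bar y$, so
(\ref{in:ic}) fails too. Finally, (\ref{in:sms}) says that $1/c$ is a lower
bound near $\bar x$ for the quotient defining $|F|^\downarrow(\bar x,\bar y)$,
and a lower limit is the supremum of the local lower bounds.
\end{proof}

\section{Isolated calmness of the solution mapping}\label{sec:3}

Let $P$ be a metric space, let $\X$ and $\Y$ be normed spaces, and let $\B$ be
the closed unit ball of $\Y$. Given a \emph{base} $f:P\times\X\to\Y$ and a
\emph{field} $T:\X\rightrightarrows\Y$, consider the generalized equation
\[
 \nullv\in f(p,x)+T(x), \tag{GE}
\]
and denote by $S(p)$ the set of its solutions $x$. The base is approximated in
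the following sense, taken from \cite{Uder16}.

\begin{definition}\label{def:pre}
Let $\epsilon>0$. A positively homogeneous mapping
$\A:\X\rightrightarrows\Y$ (that is, $\nullv\in\A(\nullv)$ and $\A(tv)=t\A(v)$
for $t>0$) is a \emph{partial outer $\epsilon$-prederivative} of $f$ at
$(\bar p,\bar x)$, \emph{uniformly in $p$}, if
\[
 f(p,x)-f(p,\bar x)\in\A(x-\bar x)+\epsilon\|x-\bar x\|\B
 \quad\text{for all $(p,x)$ near $(\bar p,\bar x)$.}
\]
\end{definition}

In \cite{Uder16} the factor $\epsilon$ is replaced by some function with values
in $[0,\epsilon]$, which is an equivalent requirement.

\begin{theorem}[{\cite[Theorem 8]{Uder16}}]\label{thm:main}
Let $\bar x\in S(\bar p)$. Suppose that:

\noindent(i) $f(\cdot,\bar x)$ is calm at $\bar p$, with modulus $\lambda$;

\noindent(ii) $\A$ is a partial outer $\epsilon$-prederivative of $f$ at
$(\bar p,\bar x)$, uniformly in $p$;

\noindent(iii) the mapping $G(x)=f(\bar p,\bar x)+\A(x-\bar x)+T(x)$ is
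strongly metrically subregular at $(\bar x,\nullv)$, with a modulus $\kappa$
such that $\epsilon\kappa<1$.

\noindent Then $S$ has the isolated calmness property at $(\bar p,\bar x)$, and
\begin{equation}\label{in:est}
 \clm S(\bar p,\bar x)\le\frac{\kappa\lambda}{1-\epsilon\kappa}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $k>\kappa$ and $l>\lambda$ with $\epsilon k<1$. If $x\in S(p)$, then
$-f(p,x)\in T(x)$, so
\begin{equation}\label{in:key}
 G(x)\supseteq f(\bar p,\bar x)-f(p,x)+\A(x-\bar x).
\end{equation}
Hence, for all $(p,x)\in\gr S$ near $(\bar p,\bar x)$,
\begin{align*}
 k^{-1}\|x-\bar x\|
 &\le\dist(\nullv,G(x)) &&\text{by (iii),}\\
 &\le\dist\bigl(f(p,x)-f(\bar p,\bar x),\,\A(x-\bar x)\bigr)
   &&\text{by (\ref{in:key}),}\\
 &\le l\,d(p,\bar p)+\epsilon\|x-\bar x\| &&\text{by (i) and (ii),}
\end{align*}
the last step being the triangle inequality through the point
$f(p,x)-f(p,\bar x)$. Thus (\ref{in:ic}) holds with $c=kl/(1-\epsilon k)$.
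Letting $k\downarrow\kappa$ and $l\downarrow\lambda$ gives (\ref{in:est}).
\end{proof}

If (ii) holds with the same $\A$ for every $\epsilon>0$, then letting
$\epsilon\downarrow0$ yields $\clm S(\bar p,\bar x)\le\kappa\lambda$, whatever
the value of $\kappa$.

\begin{remark}\label{rem:metric}
The proof uses neither the homogeneity of $\A$ nor the linear structure of
$\X$, and in $\Y$ it uses only translations and the triangle inequality. It
therefore applies unchanged when $\X$ is a metric space $X$, $\Y$ is a linear
space $Y$ with a shift-invariant metric, $\A(\cdot-\bar x)$ is replaced by any
$H:X\rightrightarrows Y$ with $\nullv\in H(\bar x)$, and (ii) is replaced by
\[
 \dist\bigl(f(p,x)-f(p,\bar x),H(x)\bigr)\le\epsilon\,d(x,\bar x)
 \quad\text{near $(\bar p,\bar x)$.}
\]
\end{remark}

The next example shows that Theorem \ref{thm:main} covers situations in which
no single-valued approximation is good enough.

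\begin{example}
Let $P=\X=\Y=\R$, $\bar p=\bar x=0$, $T\equiv\{0\}$ and $f(p,x)=s(p)x-p$, where
$s(p)=1$ for $p\ge0$ and $s(p)=-1$ for $p<0$. The mapping $\A(v)=\{v,-v\}$
satisfies (ii) for every $\epsilon>0$, and $\kappa=\lambda=1$. The theorem
gives $\clm S(0,0)\le1$, in agreement with $S(p)=\{|p|\}$. Suppose instead that
a single-valued $h$ satisfies $|s(p)x-h(x)|\le\epsilon|x|$ near $(0,0)$. Using
both signs of $p$, one finds $|h(x)|\le(\epsilon-1)|x|$ near $0$. So, if $h$ is
strongly metrically subregular at $(0,0)$, then $\epsilon>1$ and
$\epsilon\cdot\subreg h(0,0)\ge\epsilon/(\epsilon-1)>1$.
\end{example}

\section{Some consequences}\label{sec:4}

\subsection{Perturbation stability and nonsmooth mappings}

Since no perturbation result was used to prove Theorem \ref{thm:main}, such
results can be deduced from it, by taking the right-hand side of an inclusion
as the parameter.

\begin{corollary}\label{cor:pert}
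Let $X$, $Y$ and $H$ be as in Remark \ref{rem:metric}. Let
$F:X\rightrightarrows Y$, $\bar y\in F(\bar x)$, $g:X\to Y$ and $\epsilon>0$.
Suppose that:

\noindent(i) $\dist(g(x)-g(\bar x),H(x))\le\epsilon\,d(x,\bar x)$ near
$\bar x$;

\noindent(ii) $H+F$ is strongly metrically subregular at $(\bar x,\bar y)$,
with a modulus $\kappa$ such that $\epsilon\kappa<1$.

\noindent Then $g+F$ is strongly metrically subregular at
$(\bar x,g(\bar x)+\bar y)$, with modulus at most $\kappa/(1-\epsilon\kappa)$.
\end{corollary}

\begin{proof}
Take $P=Y$, $\bar p=g(\bar x)+\bar y$, $f(p,x)=g(x)-p$ and $T=F$. Then
$\lambda\le1$, $G=H+F-\bar y$ and $S=(g+F)^{-1}$. Apply Theorem \ref{thm:main},
in the form of Remark \ref{rem:metric}, and then Proposition \ref{pro:equiv}.
\end{proof}

\begin{remark}
(i) With $H\equiv\{\nullv\}$ and $\epsilon\downarrow\clm g(\bar x)$, this is
the theorem on calm perturbations (\cite[Theorem 3]{Uder16}; see also
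\cite{Dont95} and \cite[Theorem 2.1]{CiDoKr18}).

(ii) In normed spaces, take $F\equiv\{\nullv\}$ and $H=\A(\cdot-\bar x)$, where
$\A$ is positively homogeneous and
$\alpha=\inf_{\|u\|=1}\dist(\nullv,\A(u))>\epsilon$. Homogeneity gives
$\kappa=1/\alpha$, so $g$ is strongly metrically subregular with modulus at
most $1/(\alpha-\epsilon)$. This is the prederivative condition
\cite[Theorem 5]{Uder16} and, for single-valued $\A$, the sufficient condition
in \cite[Theorem 4]{Uder16}.
\end{remark}

\subsection{Approximation by a family of linear operators}

For a nonempty bounded set $\U$ of bounded linear operators from $\X$ to $\Y$,
let $\chi(\U)$ be the infimum of all $\gamma>0$ such that $\U$ contains a
finite $\gamma$-net of itself. In \cite{CiDoKr18} subregularity is assumed for
each operator separately. The finite net used there reduces this setting to
Theorem \ref{thm:main}.

\begin{corollary}\label{cor:fan}
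Let $\bar x\in S(\bar p)$, and let (i) and (ii) of Theorem \ref{thm:main} hold
with $\A(v)=\{\Lambda v:\Lambda\in\U\}$. Suppose that each mapping
$G_\Lambda=f(\bar p,\bar x)+\Lambda(\cdot-\bar x)+T$, $\Lambda\in\U$, is
strongly metrically subregular at $(\bar x,\nullv)$ with modulus at most $m$,
where $(\epsilon+\chi(\U))m<1$. Then $S$ has the isolated calmness property at
$(\bar p,\bar x)$, and
\[
 \clm S(\bar p,\bar x)\le\frac{m\lambda}{1-(\epsilon+\chi(\U))m}.
\]
\end{corollary}

\begin{proof}
Take $\gamma>\chi(\U)$ with $(\epsilon+\gamma)m<1$, and a finite $\gamma$-net
$\U_0\subseteq\U$. Then $v\mapsto\{\Lambda v:\Lambda\in\U_0\}$ is a partial
outer $(\epsilon+\gamma)$-prederivative of $f$. The associated mapping $G$
satisfies
$\dist(\nullv,G(x))=\min_{\Lambda\in\U_0}\dist(\nullv,G_\Lambda(x))$. As $\U_0$
is finite, $G$ is strongly metrically subregular with modulus at most $m$.
Apply Theorem \ref{thm:main} and let $\gamma\downarrow\chi(\U)$.
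\end{proof}

For $f(p,x)=g(x)-p$, in view of Proposition \ref{pro:equiv}, one recovers
\cite[Theorem 3.1]{CiDoKr18}.

\subsection{Exactness of the estimate}

Although inclusion (\ref{in:key}) keeps only one element of $T(x)$, nothing is
lost by it in the worst case. The construction below is in the spirit of the
radius theorems for strong subregularity \cite{DonRoc04,GfrKru22}.

\begin{proposition}
Let $\epsilon>0$, let $\A:\X\rightrightarrows\Y$ be positively homogeneous with
nonempty values, and let $-b\in T(\bar x)$. Suppose that
$G=b+\A(\cdot-\bar x)+T$ is strongly metrically subregular at
$(\bar x,\nullv)$, with modulus $\kappa>0$. Then, for $P=\Y$ and
$\bar p=\nullv$, there is a base $f$ with $f(\bar p,\bar x)=b$ which satisfies
(i) and (ii) of Theorem \ref{thm:main} with $\lambda=1$, and for which:

\noindent(a) if $\epsilon\kappa<1$, equality holds in (\ref{in:est});

\noindent(b) if $\epsilon\kappa\ge1$, $S$ does not have the isolated calmness
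property at $(\bar p,\bar x)$.
\end{proposition}

\begin{proof}
By Proposition \ref{pro:equiv} there are pairwise distinct points
$x_n\to\bar x$, with $t_n=\|x_n-\bar x\|>0$, and elements
$a_n\in\A(x_n-\bar x)$ and $y_n\in b+a_n+T(x_n)$ such that
$\|y_n\|/t_n\to1/\kappa$. Choose a multiple $e_n$ of $y_n$ with
\[
 \|e_n\|\le\epsilon t_n,\qquad
 \|y_n-e_n\|=\max\{\|y_n\|-\epsilon t_n,0\}.
\]
Put $h(\bar x)=\nullv$ and $h(x_n)=a_n-e_n$, and pick $h(x)\in\A(x-\bar x)$ at
all other points. The base $f(p,x)=b+h(x)-p$ satisfies (i) with $\lambda=1$,
and it satisfies (ii). For $p_n=y_n-e_n$ one has $x_n\in S(p_n)$,
$p_n\to\nullv$ and $\|p_n\|/t_n\to\max\{1/\kappa-\epsilon,0\}$. Hence every
constant $c$ in (\ref{in:ic}) must satisfy
$1\le c\max\{1/\kappa-\epsilon,0\}$. This gives (b) and, together with
(\ref{in:est}), also (a).
\end{proof}

\section{Conclusions}\label{sec:5}

The isolated calmness theorem for set-valued approximations rests on one fact:
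at a solution of (GE), the residual of the approximate equation does not exceed
the error made in approximating the base. Strong metric subregularity bounds
the first quantity from below, and the assumptions on the base bound the second
from above. As nothing else is needed, the theorem can be placed at the start
of the theory, with the perturbation theorem and the prederivative conditions
among its corollaries.

\end{document}
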